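# Temporal Variations Multiply: The Minimax Dynamic Regret and Constraint Violation of Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the cost of temporal variation in online convex optimization with time-varying long-term constraints is determined up to absolute constants. Existing guarantees on dynamic regret and constraint violation are of first order in the speed at which the problem drifts. We show that the true dependence is of second order. A queue-based algorithm is developed whose regret and backlog are $\mathcal O(1+\sqrt{WS_x})$ at all times, where $W$ is the squared variation of the problem data and $S_x$ is the squared path length of the per-slot optima. It requires no Slater point, smoothness or strong convexity, and no knowledge of the horizon or the variations. The bound is optimal for all budgets on $W$ and $S_x$. More precisely, suppose that the slopes of the functions, the values of the constraints and the optima move by at most $\delta$, $\varepsilon$ and $p$ per slot. Then the minimax value of the larger of regret and violation over $T$ slots is**

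$$\Theta\Big(1+\delta pT+\min\big\{\delta T,\ \mu\sqrt{T\log(ep/\mu)}\big\}\Big),\qquad \mu=\min\{\varepsilon,p\}.$$

**In particular, regret and violation can stay bounded while the data and the optima both have total variation $\sqrt T$. The results are applied to data center resource allocation, where they bound the physical queues.**

***Index Terms*—Online convex optimization, long-term constraints, dynamic regret, minimax rates, virtual queues, data centers.**

## I. Introduction

In online convex optimization (OCO), an agent commits to an action before it sees the current problem. In power grids and data centers, both the costs and the constraints drift, and the constraints need only hold in the long run because shortfalls can be buffered. Cao, Zhang and Poor [1] asked how the temporal variations of such a problem affect the regret against the per-slot optima and the accumulated constraint violation. They gave upper bounds for a virtual-queue algorithm. This paper determines the best that any algorithm can achieve.

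Without long-term constraints, dynamic regret has been bounded by the path length of the benchmark [2] and by the variation of the losses [3]. Squared gradient variations and prediction errors were introduced in [4], [5] and combined with the path length in [6]. The squared path length was used for strongly convex and related smooth losses in [7]. When the feasible set is fixed and the losses are fully observed, a second-order guarantee is elementary. By a standard perturbation argument (cf. [8]), the previous minimizer is suboptimal by at most the change in slope times the displacement of the minimizer. This argument fails once the constraints move.

OCO with long-term constraints was studied in [9], and a gradient-variation bound for fixed constraints and a static benchmark was given in [10]. For time-varying constraints and per-slot optima, Chen *et al.* [11] analyzed a saddle point method. Building on [12], the authors of [1] obtained bounds that add up the variations of the losses, constraints, optima and multipliers. Among these terms is a *squared* variation of the constraints, which they observed is often of smaller order than the total variation. Later work gave regret of order $\sqrt{T(1+V_x)}$, where $V_x$ is the path length [13], [14], bounds that use predictions [15], [16], and bounds for structured drift [17]. If everything moves at speed $v$ per slot, all the joint guarantees on regret and violation that we know of are of order at least $vT$.

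We show that every variation can be replaced by a squared one, and that the variations multiply instead of adding. At common speed $v$ the optimal rate is $1+v^2T$. If the data and the optima have evenly spread total variations $T^a$ and $T^b$, the optimal exponent is $\max\{0,a+b-1\}$, whereas the regret exponent in [1] is $\max\{a,b\}$. A single algorithm attains these rates without knowing the variations (Theorem 1). When the values of the constraints move faster than the slopes, as with volatile demand and stable prices, a further term appears. We determine it as well, including its logarithmic factor (Theorem 2).

Section II states the problem and the algorithm. Section III proves the upper and lower bounds. Section IV treats data centers, and Section V concludes.

## II. Problem Formulation and Queue-Based Online Algorithm

### A. Problem Formulation

In slot $t=0,1,\dots$, the agent chooses $x_t\in\mathbb X\subset\mathbb R^n$. It then observes a loss function $f_t:\mathbb X\to\mathbb R$ and a constraint function $g_t:\mathbb X\to\mathbb R^m$. The benchmark is

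$$x_t^*\in\arg\min_{x\in\mathbb X}\{f_t(x)\mid g_t(x)\preceq 0\}.\tag{1}$$

If the minimizer is not unique, $x_t^*$ is any selection known to the agent at the end of slot $t$. As in [1], the criteria are

$$\mathtt{Reg}(t)=\sum_{\tau=0}^{t-1}[f_\tau(x_\tau)-f_\tau(x_\tau^*)],\qquad \mathtt{Vio}_k(t)=\sum_{\tau=0}^{t-1}g_{\tau,k}(x_\tau).$$

We write $Z_t=\mathtt{Reg}(t)$ and define the backlog by

$$Q_0=0,\qquad Q_{t+1}=[Q_t+g_t(x_t)]^+.\tag{2}$$

Since $\mathtt{Vio}_k(t)\le Q_{t,k}$, it suffices to bound $Q_t$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|h\|_\infty=\max_{x\in\mathbb X}\|h(x)\|$. The least Lipschitz constant of $h$ on $\mathbb X$ is denoted by $\operatorname{Lip}(h)$.

*Assumption 1:* $\mathbb X$ is compact and convex, with diameter at most $D>0$.

*Assumption 2:* The functions $f_t$ and $g_{t,k}$ are convex. For constants $L,G>0$, we have $\operatorname{Lip}(f_t)\le L$, $\operatorname{Lip}(g_t)\le L$ and $\|g_t\|_\infty\le G$.

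*Assumption 3:* Problem (1) is feasible in every slot.

For $t\ge1$, the changes in the slopes, the constraint values and the optimum are

$$\begin{aligned}\delta_t&=\operatorname{Lip}(f_t-f_{t-1})+\operatorname{Lip}(g_t-g_{t-1}),\\ \varepsilon_t&=\|g_t(x_t^*)-g_{t-1}(x_t^*)\|,\qquad p_t=\|x_t^*-x_{t-1}^*\|.\end{aligned}\tag{3}$$

Thus $\delta_t\le4L$, $\varepsilon_t\le2G$ and $p_t\le D$. The squared variations are

$$S(t)=\sum_{\tau=1}^{t-1}\delta_\tau^2,\qquad S_g(t)=\sum_{\tau=1}^{t-1}\varepsilon_\tau^2,\qquad S_x(t)=\sum_{\tau=1}^{t-1}p_\tau^2.$$

Note that $S_g(t)$ is at most the quantity $V_g(t)=\sum_{\tau=1}^{t-1}\|g_\tau-g_{\tau-1}\|_\infty^2$ of [1]. We call $W(t)=S(t)+V_g(t)$ the squared variation of the data.

### B. Queue-Based Algorithm

Replaying the previous optimum does not give a second-order rate. Take $\mathbb X=[-1,1]$, $f_t(x)=(2+\cos vt)x/3$ and $g_t(x)=-\sin vt-x$, with $0<v\le1$. The rule $x_t=x_{t-1}^*$ has regret $(T\sin v)/6+\mathcal O(1)$. Its tracking errors are correlated with the price, so they accumulate. We use the regret and the backlog as feedback to make these errors cancel.

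For $c>0$, define the Lyapunov function $\Phi_c(Z,Q)=\varphi_c(Z)+\psi_c(Q)$, where

$$\varphi_c(Z)=c\log(1+e^{Z/c}),\qquad \psi_c(Q)=\sqrt{c^2+\|Q^+\|^2}.$$

It is convex, continuously differentiable and nondecreasing in each coordinate. Direct computation gives

$$\varphi_c'\le1,\qquad \|\nabla\psi_c\|\le1,\qquad 0\le\partial_c\Phi_c\le2,\qquad \Phi_c(Z,Q)\ge Z^++\|Q^+\|.\tag{4}$$

Moreover,

$$|\varphi_c'(Z)-\varphi_c'(\tilde Z)|\le\frac{|\varphi_c(Z)-\varphi_c(\tilde Z)|}{c},\qquad \|\nabla\psi_c(Q)-\nabla\psi_c(\tilde Q)\|\le\frac{\|Q-\tilde Q\|}{c}.\tag{5}$$

The first inequality follows from $0\le\varphi_c''\le\varphi_c'/c$. The second holds because $\nabla\psi_c$ is the composition of the nonexpansive map $Q\mapsto Q^+$ with the gradient of $\sqrt{c^2+\|\cdot\|^2}$.

Finally, let $M(t)=M_1(t)+M_2(t)$, where

$$M_1(t)=\sqrt{S(t)S_x(t)},\qquad M_2(t)=\big(L^2S_g(t)S_x(t)\big)^{1/4}.$$

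These quantities are known at the start of slot $t$.

---

**Algorithm 1: Second-Order Queue-Based Algorithm**

1. Play any $x_0\in\mathbb X$. For $t=1,2,\dots$, perform steps 2–4.
2. Set $c_t=2LD+M(t)$. If $S_x(t)=0$, play $x_t=x_{t-1}^*$ and go to step 4.
3. Set $\alpha_t=M(t)/S_x(t)$. Play $x_t$, where $(x_t,b_t)$ solves the convex program

$$\begin{aligned}\min_{x\in\mathbb X,\ b\in\mathbb R}\quad&b\\ \text{s.t.}\quad&\Phi_{c_t}\big(Z_t+f_{t-1}(x)-b,\ Q_t+g_{t-1}(x)\big)+\alpha_t\|x-x_{t-1}^*\|^2\le\Phi_{c_t}(Z_t,Q_t).\end{aligned}\tag{6}$$

4. Observe $f_t$ and $g_t$, solve (1), and update $Z$, $Q$ and the squared variations.

---

Program (6) is feasible at $(x_{t-1}^*,f_{t-1}(x_{t-1}^*))$. By (4), $b$ is bounded below on its feasible set, so an optimum exists. At the optimum the constraint is tight, and $x_t$ minimizes its left side for $b=b_t$. Otherwise $b$ could be lowered.

The variable $b$ stands in for the unknown benchmark cost $f_t(x_t^*)$. The algorithm prepares for the lowest benchmark cost that it can absorb without raising the Lyapunov function.

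Controlling vector payoffs through a potential goes back to approachability theory [18], [19], which has response-based and predictive versions [20], [21]. The implicit proximal step is related to the proximal method of multipliers [22]. The second-order rate comes from centering that step at $x_{t-1}^*$ instead of $x_{t-1}$, together with the choice of $b_t$.

## III. Performance Analysis

When a slot $t\ge1$ is fixed, we abbreviate

$$f=f_{t-1},\quad g=g_{t-1},\quad u=x_{t-1}^*,\quad u'=x_t^*,\quad x=x_t,\quad y=\|x-u\|,\quad z=\|x-u'\|.$$

Note that $z\le y+p_t$.

### A. Regret and Constraint Violations

We start with an optimality inequality for the implicit step.

*Lemma 1:* Let $\Phi$ be convex, differentiable and nondecreasing in each coordinate, and let $\alpha\ge0$. Suppose that $x$ minimizes $\Phi(Z+f(\cdot)-b,\,Q+g(\cdot))+\alpha\|\cdot-u\|^2$ over $\mathbb X$. Let $(w_0,w)$ be the gradient of $\Phi$ at

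$$(\hat Z,\hat Q)=(Z+f(x)-b,\ Q+g(x)),$$

and put $\ell=w_0f+w^{\mathsf T}g$. Then, for all $v\in\mathbb X$,

$$\ell(x)-\ell(v)\le\alpha\big(\|v-u\|^2-\|x-u\|^2-\|v-x\|^2\big).\tag{7}$$

*Proof:* See Appendix A. ∎

The main step is to show that the drift $\Delta_t=\Phi_{c_t}(Z_{t+1},Q_{t+1})-\Phi_{c_t}(Z_t,Q_t)$ is quadratic in the changes (3).

*Lemma 2:* Let $L'=10L+2G/D$. If $S_x(t)=0$, then $\Delta_t\le2Lp_t$. Otherwise,

$$\Delta_t\le2\min\{\alpha_tp_t^2,\ L'p_t\}+4\min\Big\{\frac{\delta_t^2}{\alpha_t},\ D\delta_t\Big\}+2\min\Big\{\frac{2L^2\varepsilon_t^2}{c_t^2\alpha_t},\ \varepsilon_t\Big\},\tag{8}$$

where the fractions are read as $+\infty$ if $\alpha_t=0$.

*Proof:* We drop the index $t$ from $c,\alpha,\delta,\varepsilon,p,\Delta$. Let $Q'=Q_t+g_t(x)$, so that $\psi_c(Q')=\psi_c(Q_{t+1})$. Let $(w_0',w')$ be the gradient of $\Phi_c$ at $(Z_{t+1},Q')$. By convexity, $w'\succeq0$ and $g_t(u')\preceq0$,

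$$\Delta\le w_0'[f_t(x)-f_t(u')]+w'^{\mathsf T}[g_t(x)-g_t(u')].\tag{9}$$

If $S_x(t)=0$, then $x=u$ and (9) gives the first claim.

Now let $S_x(t)>0$. We may assume $\Delta>0$. Define $\hat Z,\hat Q,w_0,w,\ell$ as in Lemma 1, with $b=b_t$. Since the constraint in (6) is tight,

$$A:=\Delta+\alpha y^2=[\varphi_c(Z_{t+1})-\varphi_c(\hat Z)]+[\psi_c(Q')-\psi_c(\hat Q)]>0.$$

We have $\|Q'-\hat Q\|=\|g_t(x)-g(x)\|\le\varepsilon+\delta z$, which bounds the absolute value of the second bracket. Hence the first bracket has absolute value at most $A+\varepsilon+\delta z$. By (5),

$$|w_0'-w_0|+\|w'-w\|\le\frac{A+2\varepsilon+2\delta z}{c}.$$

Thus the weights used for the action are close to the realized ones, even if $b_t$ is far from $f_t(u')$.

Both brackets in (9) have norm at most $Lz$. Replacing $(w_0',w')$ by $(w_0,w)$, and then $(f_t,g_t)$ by $(f,g)$, gives

$$\Delta\le\ell(x)-\ell(u')+\delta z+\frac{Lz}{c}(A+2\varepsilon+2\delta z).$$

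Add $\alpha y^2$ to both sides and use $Lz/c\le1/2$. With $\kappa=2\delta+2L\varepsilon/c$, we obtain

$$\Delta/2\le A/2\le\ell(x)-\ell(u')+\alpha y^2+\kappa z.\tag{10}$$

We bound the right side in two ways. Taking $v=u'$ in (7) gives

$$\Delta/2\le\alpha p^2+\kappa z-\alpha z^2.\tag{11}$$

Taking $v=u$ gives $\ell(x)-\ell(u)\le-2\alpha y^2$. Since $\ell(u)-\ell(u')\le2Lp$, $z\le y+p$ and $2L+\kappa\le L'$, it follows that

$$\Delta/2\le L'p+\kappa y-\alpha y^2.\tag{12}$$

For $r\in[0,D]$, splitting $\alpha r^2$ equally between the two parts of $\kappa r$ yields

$$\kappa r-\alpha r^2\le2\min\Big\{\frac{\delta^2}{\alpha},D\delta\Big\}+\min\Big\{\frac{2L^2\varepsilon^2}{c^2\alpha},\varepsilon\Big\}.$$

Using this in (11) and (12) proves (8). ∎

The parameter $\alpha_t$ is chosen before the changes in slot $t$ are seen. The next lemma controls the cost of this delay.

*Lemma 3:* Let $a_1,a_2,\dots\in[0,\bar a]$ and $A_\tau=\sum_{s<\tau}a_s^2$. Call $\tau$ *regular* if $0<a_\tau^2\le A_\tau$, and a *jump* if $a_\tau^2>A_\tau$. For $\gamma\in(0,1)$,

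$$\sum_{\text{regular }\tau<t}a_\tau^2A_\tau^{\gamma-1}\le\frac2\gamma A_t^\gamma,\qquad \sum_{\text{jumps }\tau<t}a_\tau\le4\bar a.$$

*Proof:* See Appendix B. ∎

*Theorem 1 (Regret and Constraint Violations):* Under Assumptions 1–3, Algorithm 1 satisfies, for every $t\ge1$,

$$[\mathtt{Reg}(t)]^++\|Q_t\|\le50\Big(\sqrt{S(t)S_x(t)}+\big(L^2S_g(t)S_x(t)\big)^{1/4}\Big)+150LD+32G.\tag{13}$$

In particular, $\mathtt{Reg}(t)$ and all $\mathtt{Vio}_k(t)$ are at most $\mathcal O\big(1+\sqrt{W(t)S_x(t)}\big)$, with constants depending only on $L,D,G$.

*Proof:* We have $c_1=2LD$, $Z_1\le LD$ and $\|Q_1\|\le LD$. Hence $\Phi_{c_1}(Z_1,Q_1)\le6LD$, and (4) gives

$$Z_t^++\|Q_t\|\le6LD+2M(t)+\sum_{\tau=1}^{t-1}\Delta_\tau.\tag{14}$$

We sum the three terms of (8) separately with Lemma 3. In each minimum, we use the first entry on regular slots of the corresponding sequence and the second entry on its jumps. On the remaining slots the term is zero.

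For regular slots of $\{p_\tau\}$,

$$\alpha_\tau p_\tau^2\le S(t)^{1/2}\frac{p_\tau^2}{S_x(\tau)^{1/2}}+(L^2S_g(t))^{1/4}\frac{p_\tau^2}{S_x(\tau)^{3/4}}.$$

The first term therefore contributes at most $8M_1(t)+16M_2(t)+8L'D$. This also covers the slots with $S_x(\tau)=0$, since each of them is a jump or has $p_\tau=0$.

For regular slots of $\{\delta_\tau\}$, the inequality $\alpha_\tau\ge M_1(\tau)/S_x(\tau)$ gives

$$\frac{\delta_\tau^2}{\alpha_\tau}\le S_x(t)^{1/2}\frac{\delta_\tau^2}{S(\tau)^{1/2}}.$$

The second term contributes at most $16M_1(t)+64LD$.

For regular slots of $\{\varepsilon_\tau\}$, the inequality $c_\tau^2\alpha_\tau\ge M_2(\tau)^3/S_x(\tau)$ gives

$$\frac{L^2\varepsilon_\tau^2}{c_\tau^2\alpha_\tau}\le(L^2S_x(t))^{1/4}\frac{\varepsilon_\tau^2}{S_g(\tau)^{3/4}}.$$

The third term contributes at most $32M_2(t)+16G$.

Substituting these sums into (14) proves (13). The last claim follows from $2M_2(t)\le LD+\sqrt{S_g(t)S_x(t)}/D$. ∎

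*Remark 1:* The proof never uses that $(f,g,u)$ comes from the previous slot. In Algorithm 1 and in (3), it may be replaced by any forecast that satisfies Assumption 2 and has $u\in\mathbb X$ and $g(u)\preceq0$. Then (13) holds with squared forecast errors in place of squared variations. The three sums are always $\mathcal O(t)$. Hence regret and violations are sublinear whenever *either* the slopes *or* the optima can be forecast with vanishing mean squared error.

### B. The Minimax Rate

We normalize $L=1$ and $D=G=2$. For $\delta,\varepsilon,p\in(0,1]$, let $\mathcal P(\delta,\varepsilon,p)$ be the class of sequences that satisfy Assumptions 1–3 and

$$\delta_t\le\delta,\qquad\|g_t-g_{t-1}\|_\infty\le\varepsilon,\qquad p_t\le p\qquad(t\ge1).$$

Define

$$\mathcal R_T(\delta,\varepsilon,p)=\sup_{n,m,\mathbb X}\ \inf_{\text{algorithms}}\ \sup_{\mathcal P(\delta,\varepsilon,p)}\mathbb E\max\{0,\mathtt{Reg}(T),\mathtt{Vio}_1(T),\dots,\mathtt{Vio}_m(T)\}.$$

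The algorithm may be randomized and may know $\delta,\varepsilon,p,T$. Put

$$\mu=\min\{\varepsilon,p\},\qquad K=\log(ep/\mu)\ge1.$$

We prove two upper bounds and then two lower bounds.

*Lemma 4:* The rule $x_t=x_{t-1}^*$ gives $\mathcal R_T\le4+2\delta T$.

*Proof:* Let $h_t$ be $f_t$ or $g_{t,k}$, shifted by a constant so that $h_t(x_0^*)=0$. Then $|h_t|\le2$ and $|h_t-h_{t-1}|\le2\delta$. The corresponding regret or violation is at most $\sum_t[h_t(x_t)-h_t(x_t^*)]$. Slot 0 contributes at most 2. The remaining slots contribute

$$\sum_{t=1}^{T-1}(h_t-h_{t-1})(x_{t-1}^*)-h_{T-1}(x_{T-1}^*)\le2\delta T+2.\qquad∎$$

*Lemma 5:* $\mathcal R_T\le4+3\delta pT+5\mu\sqrt{TK}$.

*Proof:* If $\varepsilon>p$, replace $g_t$ by $g_t-g_t(x_t^*)$. This can only increase the violations. It keeps $x_t^*$ optimal, leaves $\delta_t$ unchanged and makes $\varepsilon_t\le p$. The bound $G$ is not used below, so we may assume $\varepsilon_t\le\mu$.

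*The algorithm.* Set $\theta=\mu/p$, $c=\mu\sqrt{T/K}$ and $\alpha=\delta/p$. Let $\chi$ be the convex $C^1$ function with the following properties:

- $\chi'(Z)=1$ for $Z\ge0$;
- $\chi'(Z)=c/(c-Z)$ for $c-c/\theta\le Z\le0$;
- $\chi'$ rises linearly from $0$ to $\theta$ on $[c-2c/\theta,\ c-c/\theta]$;
- $\chi(Z)=0$ for $Z\le c-2c/\theta$.

Then $\chi(Z)\ge Z^+$ and $\chi(0)\le cK$. Also $\chi''\le\max\{\chi',\theta\}^2/c$ almost everywhere. Put $\Phi(Z,Q)=\chi(Z)+\psi_c(Q)$.

In slot $t\ge1$, compute

$$b=\min\{f(v):v\in\mathbb X,\ \|v-u\|\le p,\ \|g(v)^+\|\le\mu\},$$

and let $v^\circ$ be a minimizer. The point $u'$ is feasible for this problem, so $0\le f(u')-b\le2p$. Play the point $x$ of Lemma 1 for these $\Phi$, $b$ and $\alpha$, with $(Z,Q)=(Z_t,Q_t)$.

*The drift.* Put $\eta=g_t(u')-g(u')$, so that $\|\eta\|\le\mu$, and let

$$s=\min\Big\{f(u')-b,\ \frac{2\mu}{\max\{w_0,\theta\}}\Big\}\ge0.$$

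Since $2\mu/\theta=2p$, either $s=f(u')-b$ or $w_0s=2\mu$. Consider

$$\Gamma=w_0(f(x)-b-s)+w^{\mathsf T}(g(x)+\eta).$$

In the first case, $\Gamma=\ell(x)-\ell(u')+w^{\mathsf T}g_t(u')\le\ell(x)-\ell(u')$. In the second case,

$$\Gamma=\ell(x)-\ell(v^\circ)+w^{\mathsf T}(g(v^\circ)+\eta)-2\mu\le\ell(x)-\ell(v^\circ).$$

In both cases (7) gives $\Gamma\le\alpha(p^2-y^2)$.

Next, we have $Z_{t+1}\le\hat Z-s+\operatorname{Lip}(f_t-f)z$, and $Q_t+g_t(x)$ lies within $\operatorname{Lip}(g_t-g)z$ of $\hat Q+\eta$. To the left of $\hat Z$ we have $\chi''\le\max\{w_0,\theta\}^2/c$. Therefore

$$\begin{aligned}\Phi(Z_{t+1},Q_{t+1})&\le\Phi(\hat Z-s,\hat Q+\eta)+\delta z\\&\le\Phi(\hat Z,\hat Q)-w_0s+w^{\mathsf T}\eta+\frac{2\mu^2}{c}+\frac{\mu^2}{2c}+\delta z\\&\le\Phi(Z_t,Q_t)+\Gamma+\frac{5\mu^2}{2c}+\delta(y+p),\end{aligned}$$

where the last step uses convexity of $\Phi$. Moreover, $\alpha(p^2-y^2)+\delta(y+p)\le9\delta p/4$. Summing over $t$ and using $\Phi(Z_1,Q_1)\le cK+c+4$ shows that $Z_T^++\|Q_T\|$ obeys the stated bound. ∎

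For the lower bounds we take $\mathbb X=[-1,1]$ and $m=1$. The instance is drawn at random, independently of the agent. This suffices because the worst case is at least the average. In every instance below, (1) has a unique solution.

*Lemma 6:* $\mathcal R_T\ge\max\{1,\delta pT/4\}$.

*Proof:* Let $g_t\equiv0$. If $f_t(x)=|x-d|$ for a single uniform sign $d$, then slot 0 costs 1 in expectation. If $f_t(x)=\frac\delta2|x-d_t|$ with independent uniform $d_t\in\{\pm p/2\}$, then every slot costs at least $\delta p/4$ in expectation. ∎

The remaining term is harder, because the agent can trade violation for regret and back again. We make the exchange rate between the two a martingale, so that no such trade gains anything in expectation. The resulting $\sqrt T$ scale is analogous to the maximal variation of a bounded martingale [23].

*Lemma 7:* $\mathcal R_T\ge c_0\min\{\delta T,\mu\sqrt{TK}\}$ for an absolute constant $c_0>0$.

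*Proof:* Replace $\mu$ by $e^{-19}\mu$ and $K$ by $K+19$. It suffices to prove the claim for these values, which satisfy $\mu\le\varepsilon$ and $K=\log(ep/\mu)\ge20$. Set

$$\sigma^2=\frac K{10T},\qquad a=\frac15\min\Big\{\frac\delta{\sigma^2},\frac\mu\sigma\Big\},\qquad B=a\sigma^2T=\frac15\min\Big\{\delta T,\ \mu\sqrt{TK/10}\Big\}.$$

We show that $\mathcal R_T\ge B/336$. By Lemma 6 we may assume $B\ge1$. Then $a\ge10/K$ and $T\ge2$.

*Step 1: The instance.* Start from $r_0=4(a+5)$ and $d_0=0$. For $t\ge1$, write $r=r_{t-1}$ and $d=d_{t-1}$. Call slot $t$ *active* if $a+5\le r\le p/\sigma$. In an inactive slot, let $(r_t,d_t)=(r,d)$. In an active slot, put $\rho=\sigma r\le p$ and $\nu=\rho(1-|d|)$. Draw $\xi=\pm1$ with probabilities $(1\pm\nu/r)/2$, and set

$$r_t=r+\xi\nu,\qquad d_t=(1-\rho^2)d+\xi\nu.$$

Then $r_t\ge a+4$, $|d_t|\le1$ and $|d_t-d|\le p$ always hold. The functions are

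$$f_t(x)=x,\qquad g_t(x)=-a\log\Big(1+\frac{x-d_t}{r_t}\Big).\tag{15}$$

The function $g_t$ is convex, strictly decreasing and 1-Lipschitz, and it vanishes at $d_t$. Hence $|g_t|\le2$ and $x_t^*=d_t$.

To check the variations, write $g_t(x)=a\log r_t-a\log(x+s_t)$ with $s_t=r_t-d_t$. In an active slot, $r\ge5$ and $|s_t-s_{t-1}|\le\rho^2\le1$. Thus $x+s_{t-1}\ge3r/5$ and $x+s_t\ge2r/5$, and so

$$|g_t'-g_{t-1}'|\le\frac{25a\rho^2}{6r^2}\le5a\sigma^2\le\delta,\qquad |g_t-g_{t-1}|\le\frac{a\rho}{r-1}+\frac{5a\rho^2}{2r}\le4a\sigma\le\varepsilon.$$

Every realization therefore belongs to $\mathcal P(\delta,\varepsilon,p)$.

*Step 2: The first-order terms cancel.* Let $\mathbb E_{t-1}$ denote expectation given the agent's randomness and the instance up to slot $t-1$. In an active slot, direct computation gives

$$\mathbb E_{t-1}\frac1{r_t}=\frac1r,\qquad \mathbb E_{t-1}\frac1{r_t^2}=\frac1{r^2-\nu^2}.\tag{16}$$

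Hence $\omega_t=a/r_t\in(0,1)$ is a martingale. Since $v-\log(1+v)\ge2v^2/9$ for $|v|\le1/2$,

$$g_t(x_t)+\omega_t(x_t-d_t)\ge\frac{2a}{9r_t^2}(x_t-d_t)^2.\tag{17}$$

In an active slot, $r_t\le6r/5$. Since $x_t$ is chosen before $\xi$ is drawn, we also have $\mathbb E_{t-1}(x_t-d_t)^2\ge\nu^2(1-\nu^2/r^2)\ge24\nu^2/25$. The right side of (17) thus has conditional mean at least $a\sigma^2(1-|d|)^2/7$.

By the martingale property, $\mathbb E[\omega_t(x_t-d_t)]=\mathbb E[\omega_{T-1}(x_t-d_t)]$. Let $\mathcal A$ be the set of active slots in $\{1,\dots,T-1\}$. Summing (17) gives

$$\mathbb E\big[\mathtt{Vio}_1(T)+\omega_{T-1}\mathtt{Reg}(T)\big]\ge\frac{a\sigma^2}7\,\mathbb E\sum_{t\in\mathcal A}(1-|d_{t-1}|)^2.\tag{18}$$

*Step 3: The optimum is often away from the boundary.* In an active slot, put $\bar d=(1-\rho^2)d$, so that $d_t/r_t=1-(r-\bar d)/r_t$. By (16),

$$\mathbb E_{t-1}\frac{d_t^2}{r_t^2}=\frac{\bar d^2}{r^2}+\frac{(r-\bar d)^2\nu^2}{r^2(r^2-\nu^2)}\le\frac{d^2}{r^2}-\sigma^2d^2+2\sigma^2(1-|d|)^2.$$

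Use $d^2\ge\frac12-(1-|d|)^2$, take expectations and sum over $t$. Since $d_0=0$, we obtain

$$\mathbb E\sum_{t\in\mathcal A}(1-|d_{t-1}|)^2\ge\frac16\,\mathbb E|\mathcal A|.\tag{19}$$

*Step 4: The process stays active.* Doob's maximal inequality for $1/r_t$ shows that $r_t$ ever falls below $a+5$ with probability at most $1/4$.

For the upper boundary, note that $\mathbb E_{t-1}\log(r_t/r)\le\nu^2/r^2\le\sigma^2$ in an active slot. Hence the nonnegative variable $\log(r_{T-1}/(a+4))$ has mean at most $\log5+K/10$. From $a\ge10/K$ we get $a+4\le aK$, and therefore

$$\frac p{\sigma(a+4)}\ge\frac{5p}{\mu K}\ge\frac{e^K}K.$$

By Markov's inequality and $K\ge20$,

$$\Pr(r_{T-1}>p/\sigma)\le\frac{\log5+K/10}{K-\log K}\le\frac14.$$

The process is frozen once it is inactive. So all slots are active with probability at least $1/2$, and $\mathbb E|\mathcal A|\ge T/4$.

By (19), the right side of (18) is at least $B/168$. Its left side is at most $2\,\mathbb E\max\{0,\mathtt{Reg}(T),\mathtt{Vio}_1(T)\}$, which completes the proof. ∎

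*Theorem 2 (Minimax Rate):* For all $T\ge1$ and $\delta,\varepsilon,p\in(0,1]$, with $\mu=\min\{\varepsilon,p\}$,

$$\mathcal R_T(\delta,\varepsilon,p)=\Theta\Big(1+\delta pT+\min\big\{\delta T,\ \mu\sqrt{T\log(ep/\mu)}\big\}\Big),\tag{20}$$

where the constants are absolute. The upper bound is attained by deterministic algorithms for all $n$ and $m$. The lower bound holds already for $n=m=1$.

If $\varepsilon\le\delta$, the rate is $\Theta(1+\delta pT)$, and Algorithm 1 attains it without knowing $\delta$, $\varepsilon$, $p$ or $T$.

*Proof:* The smaller of the bounds in Lemmas 4 and 5 gives the upper bound. Lemmas 6 and 7 give the lower bound. If $\varepsilon\le\delta$, then (13) is $\mathcal O(1+\delta pT+\sqrt{\delta pT})=\mathcal O(1+\delta pT)$, which matches Lemma 6. ∎

*Corollary 1:* For any budgets $\bar W,\bar S_x\in(0,T]$, the minimax value over sequences with $W(T)\le\bar W$ and $S_x(T)\le\bar S_x$ is $\Theta\big(1+\sqrt{\bar W\bar S_x}\big)$. Algorithm 1 attains it for all budgets simultaneously.

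*Proof:* Combine Theorem 1 with the instances of Lemma 6 for $\delta=\sqrt{\bar W/T}$ and $p=\sqrt{\bar S_x/T}$. ∎

*Remark 2:* Suppose that the data, the optima and the multipliers all move at speed $v$. The bounds of [1] are then of order $1+vT$, and the regret bounds of [13], [14] are of order at least $T\sqrt v$. Theorem 1 gives the optimal order $1+v^2T$. It does not involve the variation of the multipliers, which appears in the violation bound of [1], and multipliers need not even exist.

*Remark 3:* The bounds of [14]–[16] concern the clipped violation $\sum_t[g_t(x_t)]^+$ and more general comparators, so they are not implied by ours. However, no analysis that passes through the clipped violation can reach (20). Take $f_t(x)=x/2$ and $g_t(x)=d_t-x$, with independent uniform $d_t\in\{\pm v/2\}$. In each slot, the regret plus the clipped violation equals $|x_t-d_t|/2$, whose mean is at least $v/4$. The second-order rate depends on the cancellation that long-term constraints allow.

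## IV. Data Center Resource Allocation

### A. Problem Formulation and Performance Guarantees

In the model of [1], [11], the action lists the routing and processing rates and lies in a box $\mathbb X$. The cost is $f_t(x)=x^{\mathsf T}\Lambda_tx$ for a diagonal price matrix $\Lambda_t$. The constraint function is $g_t(x)=Cx+d_t$, where $C$ is the fixed incidence matrix of the network and $d_t$ is the demand. If the buffers start empty, (2) is exactly the vector of physical queue lengths.

*Corollary 2:* Suppose that every $d_t$ can be served within $\mathbb X$, and that all prices lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Then Algorithm 1 satisfies

$$[\mathtt{Reg}(t)]^++\|Q_t\|=\mathcal O\Big(1+\sum_{\tau=1}^{t-1}\big(\|\Lambda_\tau-\Lambda_{\tau-1}\|^2+\|d_\tau-d_{\tau-1}\|^2\big)\Big),$$

with constants depending only on the network and the price interval.

*Proof:* Here $\delta_\tau=\mathcal O(\|\Lambda_\tau-\Lambda_{\tau-1}\|)$ and $\varepsilon_\tau=\|d_\tau-d_{\tau-1}\|$. Appendix C shows that $p_\tau=\mathcal O(\delta_\tau+\varepsilon_\tau)$. Now apply Theorem 1. ∎

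Consider the two input models of [1] under these hypotheses. In the Markovian model, the increments are $\mathcal O(t^{-\gamma})$ with $0<\gamma<1$, and the bound of [1] is $\mathcal O(t^{1-\gamma})$. Corollary 2 gives $\mathcal O(t^{1-2\gamma})$ for $\gamma<1/2$, $\mathcal O(\log t)$ for $\gamma=1/2$, and $\mathcal O(1)$ for $\gamma>1/2$. For the two exponents simulated in [1], the guarantees improve from $t^{3/4}$ and $t^{1/2}$ to $t^{1/2}$ and $\log t$.

In the noisy periodic model, Remark 1 allows the data from one period earlier to serve as the forecast. The time-average regret and backlog are then asymptotically at most a constant times the *square* of the noise amplitude, however fast the periodic part varies.

### B. Slow Prices and Fast Demands

The last term of (20) already matters for a single server. Let $\mathbb X=[0,2]$ and $g_t(x)=d_t-x$ with $d_t\in[0,2]$. Allow arbitrary strictly increasing, convex, 1-Lipschitz costs.

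*Corollary 3:* Suppose that marginal costs change by at most $\delta$ per slot and demands by at most $p$, where $\delta,p\in(0,1]$. Then the minimax value of $\mathbb E\max\{\mathtt{Reg}(T),Q_T\}$ is

$$\Theta\big(1+\delta pT+\min\{\delta T,\ p\sqrt T\}\big).$$

*Proof:* Here $x_t^*=d_t$ and $\mu=p$. The proof of Lemma 5 bounds $Q_T$ directly. Under the rule of Lemma 4, every sum of consecutive terms $d_t-x_t$ telescopes, so $Q_T\le2$. This gives the upper bound.

For the lower bound, recall that $Q_T\ge[\mathtt{Vio}_1(T)]^+$. Denote the data in (15) by $\tilde g_t$ and $\tilde d_t$. Take the cost $f_t(x)=\tilde g_t(1-x)$ and the demand $d_t=1-\tilde d_t$. This interchanges regret and violation, so the proof of Lemma 7 yields the last term whenever that term exceeds an absolute constant.

For the other two terms, take $f_t(x)=x/2+\beta|x-d_t|$. Then

$$\mathtt{Reg}(T)+\tfrac12\mathtt{Vio}_1(T)=\beta\sum_t|x_t-d_t|.$$

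With $\beta=1/4$ and a constant demand uniform on $\{0,2\}$, the mean is at least $1/4$. With $\beta=\delta/4$ and independent demands uniform on $\{1\pm p/2\}$, it is at least $\delta pT/8$. ∎

## V. Conclusion

We have determined, up to absolute constants, how the larger of dynamic regret and long-term constraint violation depends on the speeds of the slopes, the constraint values and the optima. The variation of the data and the variation of the optima enter as a product, and one horizon-free algorithm attains the product bound for all budgets on the squared variations.

The results rely on full information and measure changes of slope in the Lipschitz seminorm. Algorithm 1 solves two convex programs per slot, so it lacks the closed-form distributed updates of [1]. When $\varepsilon>\delta$, the algorithms that attain (20) in general use knowledge of the speeds and the horizon. We leave open whether the same rates can be reached with cheaper updates, or without that knowledge.

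## Appendix A: Proof of Lemma 1

For $s\in[0,1]$, let $x_s=x+s(v-x)$. Since $f$ and the components of $g$ are convex and $\Phi$ is nondecreasing, the objective at $x_s$ is at most

$$H(s)=\Phi\big(\hat Z+s(f(v)-f(x)),\ \hat Q+s(g(v)-g(x))\big)+\alpha\|x_s-u\|^2.$$

The value $H(0)$ is the minimum of the objective. Hence

$$0\le H'(0)=\ell(v)-\ell(x)+2\alpha(x-u)^{\mathsf T}(v-x).$$

The identity $2(x-u)^{\mathsf T}(v-x)=\|v-u\|^2-\|x-u\|^2-\|v-x\|^2$ gives (7).

## Appendix B: Proof of Lemma 3

On a regular slot, $A_\tau\ge A_{\tau+1}/2$. By concavity of $A\mapsto A^\gamma$,

$$a_\tau^2A_\tau^{\gamma-1}\le2a_\tau^2A_{\tau+1}^{\gamma-1}\le\frac2\gamma(A_{\tau+1}^\gamma-A_\tau^\gamma).$$

Summing gives the first claim.

On a jump, $\sqrt{A_{\tau+1}}+\sqrt{A_\tau}\le(1+\sqrt2)a_\tau$, and so

$$a_\tau\le(1+\sqrt2)\big(\sqrt{A_{\tau+1}}-\sqrt{A_\tau}\big).$$

At the last jump $\tau<t$ we have $A_{\tau+1}\le2\bar a^2$. The sum over jumps is therefore at most $(2+\sqrt2)\bar a\le4\bar a$.

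## Appendix C: Stability of the Data Center Optimum

We include this standard argument for completeness. First fix the demand, and let $x$ and $x'$ be optimal for the costs $f_{\tau-1}$ and $f_\tau$. Adding the two strong convexity inequalities gives $2\lambda_-\|x-x'\|^2\le\delta_\tau\|x-x'\|$. So the change of prices moves the optimum by at most $\delta_\tau/(2\lambda_-)$.

Next fix $\Lambda$. Write all constraints, including the box, as $Ax\preceq h(d)$, where $h$ is affine. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, the optimum equals

$$\Lambda^{-1}A_I^{\mathsf T}(A_I\Lambda^{-1}A_I^{\mathsf T})^{-1}h_I(d)$$

for some set $I$ of linearly independent rows, with the value $0$ if $I$ is empty. The demands for which a given $I$ satisfies those conditions form a closed polyhedron. Finitely many such polyhedra cover the convex set of feasible demands. Hence the optimum is continuous and piecewise affine along any segment of feasible demands. The slopes of the pieces are bounded uniformly over $I$ and over the compact set of price matrices. So the change of demand moves the optimum by $\mathcal O(\varepsilon_\tau)$, and $p_\tau=\mathcal O(\delta_\tau+\varepsilon_\tau)$.

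## References

[1] X. Cao, J. Zhang, and H. V. Poor, "A virtual-queue-based algorithm for constrained online convex optimization with applications to data center resource allocation," *IEEE J. Sel. Topics Signal Process.*, vol. 12, no. 4, 2018.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[3] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, vol. 63, no. 5, pp. 1227–1244, 2015.

[4] C.-K. Chiang *et al.*, "Online optimization with gradual variations," in *Proc. COLT*, 2012.

[5] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Proc. COLT*, 2013.

[6] P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou, "Dynamic regret of convex and smooth functions," in *Proc. NeurIPS*, 2020.

[7] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," in *Proc. NeurIPS*, 2017.

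[8] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[9] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, pp. 2503–2528, 2012.

[10] S. Qiu, X. Wei, and M. Kolar, "Gradient-variation bound for online convex optimization with constraints," arXiv:2006.12455.

[11] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," *IEEE Trans. Signal Process.*, vol. 65, no. 24, pp. 6350–6364, 2017.

[12] H. Yu and M. J. Neely, "A simple parallel algorithm with an O(1/t) convergence rate for general convex programs," *SIAM J. Optim.*, vol. 27, no. 2, pp. 759–783, 2017.

[13] Q. Liu, W. Wu, L. Huang, and Z. Fang, "Simultaneously achieving sublinear regret and constraint violations for online convex optimization with time-varying constraints," arXiv:2111.07707, 2021.

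[14] S. Supantha and A. Sinha, "Universal dynamic regret and constraint violation bounds for constrained online convex optimization," arXiv:2510.01867, 2025.

[15] J. Lekeufack and M. I. Jordan, "An optimistic algorithm for online convex optimization with adversarial constraints," arXiv:2412.08060, 2024.

[16] M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed, "Dynamic optimistic constrained OCO with memory via delay equivalence," arXiv:2611.08302, 2026.

[17] X. Liu, Q. Chen, Z. Wang, and R. Liu, "Structure-dependent regret and constraint violation bounds for online convex optimization with time-varying constraints," arXiv:2603.14319, 2026.

[18] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[19] S. Hart and A. Mas-Colell, "A general class of adaptive strategies," *J. Econ. Theory*, vol. 98, pp. 26–54, 2001.

[20] A. Bernstein and N. Shimkin, "Response-based approachability and its application to generalized no-regret algorithms," arXiv:1312.7658, 2013.

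[21] G. Farina, C. Kroer, and T. Sandholm, "Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent," arXiv:2007.14358, 2020.

[22] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, pp. 97–116, 1976.

[23] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, vol. 27, pp. 252–276, 1977.
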